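# Universality of Convex Potential Flows: A Short Proof by Minimizing One Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradients of input-convex neural networks can turn any absolutely continuous distribution into an arbitrarily good approximation of any other distribution. This is the universality theorem of Huang, Chen, Tsirigotis and Courville (2021), who derive it from Brenier's theorem. We give a self-contained proof of under a page that uses no optimal transport theory. Its main step minimizes one coordinate over a compact subset of a finite-dimensional simplex. The proof covers every softplus-type activation, involves no moments, and needs one hidden unit per layer. For differentiable activations, it also shows that universality holds exactly when the source has no atoms.

## 1 Introduction

A normalizing flow models a distribution as the image of a fixed source under an invertible map. In a convex potential flow (CP-Flow; Huang et al., 2021), that map is the gradient of a convex network. The main theorem about this model says that a single such gradient can approximate any target distribution.

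How much transport theory does this theorem need? On the real line it needs none. Replace the target by masses $p_1,\dots,p_m$ at points $y_1<\dots<y_m$, cut the source into consecutive intervals with these masses, and send the $j$-th interval to $y_j$. This step function is the derivative of a maximum of $m$ affine functions, and a softplus network rounds off the corners of that maximum.

In this note we carry out the same plan in $\mathbb R^d$. The intervals become polyhedral cells, which can no longer be chosen one at a time. However, raising one affine function can only take mass away from the other cells. That is enough to match all the masses at once.

The resulting proof needs no duality and no approximation theorem for convex functions, and it never truncates the source. It also applies to singular sources for which no Brenier map exists.

## 2 Background: Convex Networks and Universality

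Throughout, $X\sim\mu$ and $Y\sim\nu$ are random vectors in $\mathbb R^d$.

**Input Convex Neural Networks.** An ICNN (Amos et al., 2017) with activation $s$ is a function
$$F(x)=L_{K+1}^+(s(z_K))+L_{K+1}(x),\qquad z_k=L_k^+(s(z_{k-1}))+L_k(x),\qquad z_1=L_1(x),$$
where the maps $L_k$ and $L_k^+$ are affine and the $L_k^+$ have positive weights.

Write $r(t)=\max(t,0)$. Following Huang et al. (2021), we call $s$ *softplus-type* if it is convex, $s\ge r$, and $s(t)-r(t)\to0$ as $|t|\to\infty$. Such an $s$ is continuous, so for some constant $C$,
$$r\le s\le r+C. \tag{1}$$
Being convex and bounded on $(-\infty,0]$, it is also non-decreasing. Hence $F$ is convex.

If $s$ is differentiable, so is $F$. Otherwise $\nabla F(X)$ still exists almost surely when $\mu$ is absolutely continuous, because a finite convex function is differentiable almost everywhere (Rockafellar, 1970, Theorem 25.5). For universality we use this fact only to give the statement a meaning.

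**Universal Gradient Maps.** Huang et al. (2021) begin with the theorem of Brenier (1991): if $\mu$ is absolutely continuous and both laws have finite second moments, then $\nabla G(X)\sim\nu$ for some convex $G$. They approximate $G$ by maxima of affine functions and these by ICNNs. They then prove that convergence of convex functions forces almost everywhere convergence of their gradients. Finally, they remove the moment assumptions by truncating both laws.

Lu and Lu (2020) discretize the target first, and represent the resulting piecewise affine potential by a fully connected ReLU network. Theirs is the closest earlier universality proof, and we follow its order of steps. They obtain the potential from the dual Kantorovich problem, for sources with a density and a finite second moment. We obtain it directly.

## 3 Potentials from Weighted Maxima

We first describe the potentials (3.1), and then compare the argument with earlier ones (3.2).

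### 3.1 Modeling

**Cells.** Fix $m\ge2$ points $y_1,\dots,y_m\in\mathbb R^d$. Intercepts $b_1,\dots,b_m\in\mathbb R$ determine affine functions and disjoint open cells
$$\ell_j(x)=y_j^\top x+b_j,\qquad A_j=\{x:\ \ell_j(x)>\ell_i(x)\text{ for all }i\ne j\}.$$
On $A_j$, the function $M=\max_i\ell_i$ has gradient $y_j$.

**Soft Maxima.** We compute $M$ as a running maximum through the identity $\max(u,\ell)=\ell+r(u-\ell)$, and then replace $r(t)$ by $s(nt)/n$:
$$u_1=\ell_1,\qquad u_k=\ell_k+\tfrac1n\,s\big(n(u_{k-1}-\ell_k)\big)\quad(2\le k\le m),\qquad M_n=u_m. \tag{2}$$
The function $M_n$ is an ICNN with one hidden unit per layer. Indeed, putting $z_k=n(u_k-\ell_{k+1})$ for $k<m$ gives
$$z_1=n(\ell_1-\ell_2),\qquad z_k=s(z_{k-1})+n(\ell_k-\ell_{k+1}),\qquad M_n=\tfrac1n s(z_{m-1})+\ell_m.$$
This encoding of a maximum comes from Huang et al. (2021, Proposition 3); an earlier one is due to Chen et al. (2019).

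### 3.2 Connection to other proofs

**Proofs Through an Exact Transport Map.** The original proof can be shortened by citation. McCann (1995) removes the moment assumptions from Brenier's theorem, Chen et al. (2019) approximate convex functions by ICNNs, and Rockafellar (1970, Theorem 24.5) gives convergence of gradients. The difficulty then lies in McCann's theorem, whose proof constructs a cyclically monotone coupling as a weak limit and extracts a convex potential from it. We use none of these results.

**Cells of Prescribed Mass.** The existence of intercepts giving prescribed cell masses is classical (Alexandrov, 2005; Aurenhammer et al., 1998). Variational proofs, such as that of Gu et al. (2016), introduce a convex functional, compute its derivative, and show that it has a critical point. Geiß et al. (2013) adjust the intercepts directly, on a bounded domain.

Our argument is a form of the monotone method of Alexandrov and Pogorelov: keep every cell but one at or below its target mass, and enlarge any that falls short. This idea is not ours. See Oliker and Prussner (1988), Caffarelli and Oliker (2008), and Mérigot and Thibert (2020, Section 4.2).

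**Weights on the Simplex.** Written in terms of intercepts, the monotone method needs a feasible starting point and a bound that keeps the intercepts from escaping to infinity. For an unbounded source, both call for control of the tails. We use the weights $w_j=e^{b_j}$ instead, normalize their sum, and allow them to vanish. The starting point is then a vertex of the simplex, and compactness is automatic. Such weights are familiar from fair division, where Weller (1985) combines them with a fixed point theorem. Here it suffices to minimize $w_1$.

## 4 Theoretical Analyses

Universality follows from two facts: the cells can be given any masses, and the gradient of the soft maximum tends to $y_j$ on the $j$-th cell. Appendix A contains the whole proof. Appendices B and C prove two complements on which it does not depend.

The first step only requires ties to be negligible:
$$(y_i-y_j)^\top X\ \text{ has no atoms whenever } i\ne j. \tag{3}$$
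If $\mu$ is absolutely continuous, this holds for any distinct points $y_j$, since hyperplanes are null sets.

**Proposition 1.** *Assume (3), and let $p_1,\dots,p_m>0$ sum to $1$. There are intercepts $b_1,\dots,b_m$ such that $\mu(A_j)=p_j$ for every $j$.*

The second step is easy because $M$ is affine near each point of a cell.

**Proposition 2.** *If $x\in A_j$ and $v_n$ is a subgradient of $M_n$ at $x$, then $v_n\to y_j$.*

Together they give Theorem 3 of Huang et al. (2021).

**Theorem 1 (Universality).** *Let $s$ be any softplus-type activation, let $\mu$ be absolutely continuous, and let $\nu$ be arbitrary. There are ICNNs $F_n$ with activation $s$, and with one hidden unit per layer, such that $\nabla F_n(X)\to Y$ in distribution.*

**N.B.** To make the flow invertible, one adds a positive quadratic term to the potential. Replacing $M_n$ by $M_n+\|x\|^2/(2n)$ changes the gradient by $x/n\to0$, so the same proof covers these strongly convex potentials.

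Since the construction only uses (3), it also identifies the exact condition on the source.

**Theorem 2 (Atomless Sources).** *Let $s$ be a differentiable softplus-type activation. The conclusion of Theorem 1 holds for every $\nu$ if and only if $\mu$ has no atoms.*

This includes pairs $\mu,\nu$ for which no convex gradient transports $\mu$ to $\nu$ exactly; Appendix B gives one.

Huang et al. (2021, Theorem 4) also prove a companion result that takes the Brenier potential as given. We include it for completeness, with a condensed version of their argument, and claim no novelty for it.

**Theorem 3 (Optimality).** *Let $\mu$ be absolutely continuous, let $\mu$ and $\nu$ have finite second moments, and let $G$ be convex with $\nabla G(X)\sim\nu$. Let $F_n$ be differentiable convex functions on $\mathbb R^d$ with a finite pointwise limit. If $\nabla F_n(X)\to Y$ in distribution, then $\nabla F_n(X)\to\nabla G(X)$ almost surely.*

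## 5 Conclusion

The universality of CP-Flows reduces to one minimization on a simplex and one subgradient inequality. The remaining tools are dominated convergence and the metrizability of weak convergence. The source enters only through the absence of ties, which is why its moments play no role and why, for differentiable activations, it need not have a density.

## A Universality Proof

**Proof of Proposition 1.** Let $\Delta=\{w\in[0,1]^m:\sum_j w_j=1\}$. Given $w\in\Delta$, assign to index $j$ the score $w_je^{y_j^\top X}$. Say that $j$ *wins* if its score is strictly the largest, and let $q_j(w)$ be the probability of this event. An index with zero weight never wins.

Fix $w$. The largest score is positive, and by (3) two positive scores tie with probability zero. So there is almost surely a winner, and $\sum_j q_j(w)=1$. For each outcome that has a winner, the same index wins for all weights close enough to $w$. By dominated convergence, each $q_j$ is continuous on $\Delta$.

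It follows that
$$W=\{w\in\Delta:\ q_j(w)\le p_j\text{ for all }j\ge2\}$$
is compact. It contains $(1,0,\dots,0)$. **Choose $w\in W$ with the smallest $w_1$.** Since $q_1(w)\ge p_1>0$, we have $w_1>0$.

Suppose that $q_j(w)<p_j$ for some $j\ge2$. With $e_j$ the $j$-th coordinate vector, put
$$w'=\frac{w+\varepsilon e_j}{1+\varepsilon}.$$
For small $\varepsilon>0$, continuity gives $q_j(w')<p_j$. Up to a common factor, the score of $j$ has risen and the others are unchanged, so $q_i(w')\le q_i(w)$ for $i\neq j$. Thus $w'\in W$ and $w_1'<w_1$, a contradiction.

Hence $q_j(w)=p_j$ for all $j\ge2$, and then also for $j=1$, because both vectors sum to $1$. In particular every $w_j$ is positive. With $b_j=\log w_j$, index $j$ wins exactly when $X\in A_j$. ∎

**Proof of Proposition 2.** By (1) and (2),
$$\max(u_{k-1},\ell_k)\le u_k\le\max(u_{k-1},\ell_k)+C/n,$$
so induction gives $M\le M_n\le M+mC/n$. Choose $\delta>0$ so that the closed ball of radius $\delta$ about $x$ lies in $A_j$. On this ball $M=\ell_j$, so for $\|h\|\le\delta$,
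$$v_n^\top h\le M_n(x+h)-M_n(x)\le y_j^\top h+mC/n.$$
Maximizing $(v_n-y_j)^\top h$ over these $h$ gives $\|v_n-y_j\|\le mC/(n\delta)\to0$. ∎

**Proof of Theorem 1.** Let $\mathcal S$ be the weak closure of the set of laws of $\nabla F(X)$, where $F$ ranges over the ICNNs in the statement. Weak convergence on $\mathbb R^d$ is metrized by the Prokhorov metric (Billingsley, 1999, Section 6), so it suffices to show that $\nu\in\mathcal S$.

Consider a law $\sum_{j=1}^m p_j\delta_{y_j}$ with $m\ge2$ distinct points and positive masses. Take the intercepts from Proposition 1. The events $\{X\in A_j\}$ are disjoint and have probabilities $p_j$, which sum to $1$. By Proposition 2, $\nabla M_n(X)\to y_j$ almost surely on the $j$-th event. So this law lies in $\mathcal S$. A point mass is a limit of two-point laws, so $\mathcal S$ contains every finitely supported law.

Finally, let $Y_n=\lfloor nY\rfloor/n$ (coordinatewise) if $\|Y\|\le n$, and $Y_n=0$ otherwise. Each $Y_n$ takes finitely many values, and $Y_n\to Y$ pointwise. Since $\mathcal S$ is closed, $\nu\in\mathcal S$. ∎

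## B Atomless Sources

We put the target points in general position, as Mérigot et al. (2017) do for sources supported on simplices.

**Proof of Theorem 2.** Suppose $\mu$ has no atoms, and let $X'$ be an independent copy of $X$. Almost surely $X\ne X'$, and then $\{v:v^\top(X-X')=0\}$ is Lebesgue null. By Fubini's theorem, almost every $v\in\mathbb R^d$ satisfies $\mathbb P(v^\top X=v^\top X')=0$. For such $v$ and every $t$,
$$\mathbb P(v^\top X=t)^2\le\mathbb P(v^\top X=v^\top X')=0.$$
So (3) holds for almost every tuple $(y_1,\dots,y_m)$, and hence for a dense set of tuples. Propositions 1 and 2 put the laws with these supports in $\mathcal S$. Being closed, $\mathcal S$ contains every finitely supported law, and therefore every law.

Conversely, suppose $\mu$ has an atom of mass $c>0$. Then each $\nabla F(X)$ has an atom of mass at least $c$, at some point $z$. If its law is at Prokhorov distance less than $\varepsilon$ from $\nu$, then $c\le\nu(B(z,\varepsilon))+\varepsilon$. For a standard Gaussian $\nu$ and small $\varepsilon$, this fails for every $z$. ∎

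**A pair with no Brenier map.** In $\mathbb R^2$, let $X$ be uniform on $\{0\}\times[0,1]$, and let $Y=\pm e_1$ with equal probabilities. Theorem 2 applies. If a convex $G$ satisfied $\nabla G(X)\sim\nu$, the segment would contain points $x,x'$ with $\nabla G(x)=e_1$ and $\nabla G(x')=-e_1$. The subgradient inequalities at these points give $G(x)=G(x')$. The one at $x'$ then gives $G(x-te_1)\ge G(x)+t$ for all $t>0$, contradicting $\nabla G(x)=e_1$.

## C Optimality Proof

**Proof of Theorem 3.** The limit $F=\lim F_n$ is finite and convex, so it is almost surely differentiable at $X$. At a point $x$ of differentiability, for any $h\in\mathbb R^d$ and $t>0$, the subgradient inequality gives
$$\limsup_n\,h^\top\nabla F_n(x)\le\frac{F(x+th)-F(x)}{t}.$$
Letting $t\downarrow0$, for both $h$ and $-h$, shows that $\nabla F_n(x)\to\nabla F(x)$. Hence $\nabla F(X)\sim\nu$.

It remains to show that $\nabla F(X)=\nabla G(X)$ almost surely. The argument is that of Rüschendorf and Rachev (1990). For $H\in\{F,G\}$, put
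$$H^*(y)=\sup_x\,\big(x^\top y-H(x)\big),\qquad D_H(x,y)=H(x)+H^*(y)-x^\top y\ge0.$$
Where $H$ is differentiable, $D_H(x,y)=0$ exactly when $y=\nabla H(x)$. Thus $H(X)+H^*(\nabla H(X))=X^\top\nabla H(X)$, which is integrable. Both $H$ and $H^*$ have affine lower bounds, so each term on the left is integrable. Since $\nabla F(X)$ and $\nabla G(X)$ have the same law,
$$\mathbb E\,D_G(X,\nabla F(X))=\mathbb E\big[X^\top(\nabla G(X)-\nabla F(X))\big]=-\mathbb E\,D_F(X,\nabla G(X)).$$
The left side is nonnegative and the right side is nonpositive. So $D_G(X,\nabla F(X))=0$ almost surely, which gives $\nabla F(X)=\nabla G(X)$. ∎
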